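# Compress-Then-Cache for Correlated Files: The Exact Worst-Case Rate-Memory Trade-off under Uncoded Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to cache correlated files is to compress the library and pass the resulting bits to a coded caching scheme that ignores their correlation. We determine the best guarantee this architecture can give. For memoryless libraries whose joint entropy is at most $D$ files, we find the worst-case average rate exactly, for every $D>1$, every number of receivers and every positive cache size. The compressed bits are cached uncoded. The compressor is arbitrary, except that the positions read to rebuild a file, which may be drawn at random, do not depend on the data. The optimal compressor works for any joint distribution, and its size and read cost depend only on the entropies of the library and of the requested file. When $D$ and then the number of receivers grow, the worst-case rate is between 4 and 11.1 times a rate that a joint design achieves for every such library. In the same limit, coded placement recovers at most a factor of two of this loss.

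## I. Introduction and Setup

A sender serves receivers $\mathcal U=\{1,\dots,n\}$ over one error-free broadcast link. It holds files $\mathsf W_f$, $f\in\mathcal F=\{1,\dots,m\}$, produced by $b$ independent uses of a finite-alphabet source with an arbitrary joint distribution. Let $F=\max_f H(\mathsf W_f)$. All sizes are measured in units of $F$ bits, and $b\to\infty$. Each receiver fills a cache of size $M$ and later draws its request from a distribution $\mathbf q$, independently of the other receivers. We write $\mathcal P(D)$ for the class of these libraries, with any number of files, that satisfy $H(\mathsf W_1,\dots,\mathsf W_m)\le DF$.

For independent files, coded caching was introduced in [2], [3], and its exact rate under uncoded placement was found in [4], [5]. For correlated files, Hassanzadeh, Tulino, Llorca and Erkip [1] proposed to compress first. Their scheme, Comp-CACM, encodes P-files relative to reference I-files and then applies conventional coded caching. They observed that compression shrinks the library but makes each receiver request extra bits.

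In [6], the same authors replaced this compressor by a Gray–Wyner code [7]. They bounded the gap to optimality for two files, and for three files with two receivers. The works [8], [9] allow many files, but assume that the library already consists of independent shared blocks.

The conflict between library size and read cost also appears as fusion storage with selective retrieval [10]. For binary linear queries on files stored as indivisible units, it is a covering code problem, and constant storage overhead forces a constant fraction of the data to be read [11], [12].

This paper asks what the best compressor, followed by the best correlation-unaware caching scheme, can guarantee for many arbitrarily correlated files. In the model of Sec. II we prove the following.

1. Every memoryless library of joint entropy $H$ can be compressed to any size $S\ge H$ so that a file of entropy $h>0$ is rebuilt from a part of size $A$, where
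$$\frac hA+\frac{H-h}{S}=1.$$
For no value of $H/h>1$ can this be improved for all libraries.
2. With uncoded placement, the worst-case rate over $\mathcal P(D)$ equals the explicit function $\overline R$ in (2), for all $n$, $D>1$ and $M>0$.
3. For large $D$ and $n$, this rate is more than four times a rate achieved by a joint design. With arbitrary coded placement it is still more than twice that rate.

These are worst-case results for very long files. We do not determine the optimum for each individual library, or the optimum over all joint designs.

Sec. II gives the formulation, Sec. III the lower bound, and Sec. IV the matching scheme. Sec. V evaluates the loss from compressing first, and Sec. VI concludes.

## II. Problem Formulation

**Notation:** For a string $Y=(Y_1,\dots,Y_N)$, let $Y_P=(Y_i:i\in P)$ and $Y_{<i}=(Y_1,\dots,Y_{i-1})$. We set $[x]^+=\max\{x,0\}$, and $\binom at=0$ for $a<t$.

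A *compress-then-cache scheme* has three components.

- **Library Compressor:** It maps the library to a string $Y\in\mathbb F_2^N$. Each file $f$ has $K$ *labels* $\ell=(f,c)$, $1\le c\le K$, where $K$ is chosen by the designer and does not depend on $b$. Each label has a fixed *read set* $P_\ell\subseteq\{1,\dots,N\}$. A decoder rebuilds $\mathsf W_f$ from $Y_{P_\ell}$ with error probability tending to zero. As in [6], this probability is averaged over the source.
- **Cache Encoder:** Receiver $u$ stores a function $Z_u$ of $Y$, of at most $(M+o(1))F$ bits. The placement is *uncoded* if each $Z_u$ is a fixed subset of the bits of $Y$.
- **Multicast Encoder and Decoders:** Receiver $u$ draws a label $\ell_u$ of its requested file, uniformly and independently. The labels are announced, and the sender broadcasts a codeword $X$ whose length $J$ depends only on them. Receiver $u$ must recover $Y_{P_{\ell_u}}$ from $X$ and $Z_u$ for *every* $Y\in\mathbb F_2^N$.

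The last condition says that the caching stage is unaware of the correlation. The schemes of [1], [6] have this form with $K=1$. Taking $K>1$ amounts to listing each file several times. Our scheme uses this only to handle repeated requests, and our lower bounds hold for every $K$.

**Definition 1.** The rate of a sequence of schemes is $\limsup_{b\to\infty}\mathbb E[J]/F$. For a given library and $\mathbf q$, take the infimum of the rate over schemes with uncoded placement. The *worst-case rate* $R^{\rm u}(n,D,M)$ is the supremum of this infimum over $\mathcal P(D)$ and over $\mathbf q$. Allowing arbitrary placement defines $R^{\rm c}(n,D,M)$.

For $0<\pi\le1$ and $t\in\{0,\dots,n\}$, put

$$S_\pi=D-1+\frac1\pi,\qquad r(\pi,t)=\sum_{j=1}^n\pi(1-\pi)^{j-1}\frac{\binom{n-j}{t}}{\binom nt}.\tag{1}$$

**Definition 2.** $\overline R(n,D,M)$ is the infimum of $R'$ over convex combinations $(M',R')$, with $M'\le M$, of the points
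$$\Big(\frac tn\,S_\pi,\ \ r(\pi,t)\,S_\pi\Big).$$

This function is convex and nonincreasing in $M$. Hence, for $M>0$,

$$\overline R(n,D,M)=\max_{\lambda\ge0}\Big\{\inf_{\pi,t}S_\pi\Big(r(\pi,t)+\frac{\lambda t}{n}\Big)-\lambda M\Big\}.\tag{2}$$

Theorems 1 and 2 together show that $R^{\rm u}=\overline R$.

## III. Lower Bound

Fix integers $1\le w<d$, and let $\mathsf V$ be uniform on $\mathbb F_2^{d\times b}$. The library $\mathcal L(w,d)$ has one file
$$\mathsf W_G=G\mathsf V$$
for each matrix $G\in\mathbb F_2^{w\times d}$. Thus $F=wb$, and the joint entropy is $d/w$ files. Demands are uniform. The *popularity* $\pi_i$ of bit $Y_i$ is the probability that $i$ lies in the read set of a uniform label.

A low-rank change of $G$ adds little new information to the file. We will see that it nevertheless makes the read set look like a fresh sample. Nearly the same information must then be readable from many different parts of $Y$, which forces redundancy. The next lemma quantifies this.

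**Lemma 1.** *Let $D=d/w$ and $\varepsilon=(4\log_2d+3)/(d-w)$. For every sequence of compressors for $\mathcal L(w,d)$ and every nonincreasing function $\theta:(0,1]\to[0,\Theta]$,*

$$\liminf_{b\to\infty}\frac1F\sum_{i:\pi_i>0}\pi_i\theta(\pi_i)\ \ge\ \inf_{0<\pi\le1}S_\pi\,\pi\theta(\pi)-\Theta\varepsilon.\tag{3}$$

*Proof.* See Appendix A. ∎

In words, suppose that a bit of popularity $\pi$ costs $\pi\theta(\pi)$. Up to the error term, no compressor is cheaper than $S_\pi F$ bits that all have the best common popularity $\pi$.

**Theorem 1.**

*(a) Let $D=d/w$ and $\varepsilon<1$. If compressors for $\mathcal L(w,d)$ have size at most $S+o(1)$ and mean read set size at most $A+o(1)$, then*
$$\frac1A+\frac{D-1}{S}\le\frac1{1-\varepsilon}.$$

*(b) For all $n\ge1$, $D>1$ and $M>0$, we have $R^{\rm u}(n,D,M)\ge\overline R(n,D,M)$. This remains true if $\mathbf q$ is required to be uniform.*

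Note that $\varepsilon\to0$ when $d=\lfloor Dw\rfloor$, $D>1$ is fixed and $w\to\infty$.

*Proof.* (a) Put $\xi=A(D-1)/S$, $\lambda=A\xi/S$ and $\Theta=(1+\xi)^2$, and take $\theta(\pi)=\min\{\Theta,1+\lambda/\pi\}$. We have $\pi S_\pi=1+(D-1)\pi\ge1$. By the Cauchy–Schwarz inequality,
$$(1+\lambda/\pi)\big(1+(D-1)\pi\big)\ge\big(1+\sqrt{\lambda(D-1)}\big)^2=\Theta.$$
So the infimum in (3) is at least $\Theta$. The left side of (3) is at most $A+\lambda S=A(1+\xi)$. Hence $A\ge(1-\varepsilon)(1+\xi)$, which is the claim.

(b) Take $w$ large, $d=\lfloor Dw\rfloor$ and $D'=d/w$, so that $\mathcal L(w,d)\in\mathcal P(D)$. Consider schemes of rate $R$ with uncoded placement for this library. Let $\mathcal C_i$ be the set of receivers caching bit $i$, and $\mathcal R_i$ the set requesting it. We use the acyclic argument of [4], [5].

Order the receivers. Call bit $i$ *free* if $\mathcal R_i\cup\mathcal C_i$ is nonempty and its first member is not in $\mathcal C_i$. Set all other bits to zero, which is allowed because delivery works for every $Y$.

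A free bit cached by one receiver is requested by an earlier one. Running the decoders in order therefore recovers all free bits from $X$ alone. So $J$ is at least the number of free bits.

Under random labels and a uniformly random order, bit $i$ is free with probability $r(\pi_i,|\mathcal C_i|)$. Also $\sum_i|\mathcal C_i|\le n(M+o(1))F$. For any $\lambda\ge0$, it follows that

$$R+\lambda M\ge\liminf_{b\to\infty}\frac1F\sum_{i:\pi_i>0}\pi_i\theta(\pi_i),\qquad \theta(\pi)=\min_t\frac{r(\pi,t)+\lambda t/n}{\pi}.$$

This $\theta$ is nonincreasing by (1), and the choice $t=0$ shows that $\theta\le n$. Apply Lemma 1 and use $D'-1+1/\pi\ge(D'/D)S_\pi$ to get

$$R+\lambda M\ge\frac{D'}D\inf_{\pi,t}S_\pi\Big(r(\pi,t)+\frac{\lambda t}n\Big)-n\varepsilon.$$

Let $w\to\infty$ and compare with (2). ∎

## IV. A Worst-Case Optimal Compress-Then-Cache Scheme

The scheme has three steps.

- *Step 1:* The library is converted into descriptions indexed by sets of labels.
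- *Step 2:* Each description is split into packets, which are cached uncoded.
- *Step 3:* The bits are grouped by the set of receivers that cache or request them, and parity checks are sent for each group.

### A. Library Compressor

We treat the labels as virtual receivers of the decentralized scheme of [3], and store both their caches and the multicast codeword that would serve them. Virtual receivers were used for a different purpose, demand privacy, in [13].

Let $HF$ be an upper bound on the library entropy. Let $h_\ell F>0$ be an upper bound on the entropy of the file with label $\ell$. Given $S\ge H$, put $\beta=S-H$. For each label $\ell$ and each set $T$ of labels, define

$$p_\ell=\frac{h_\ell}{h_\ell+\beta},\qquad \nu(T)=\prod_{\ell\in T}p_\ell\prod_{\ell\notin T}(1-p_\ell).$$

Since $h_\ell(1-p_\ell)=\beta p_\ell$, we have

$$h_\ell\,\nu(T\setminus\{\ell\})=\beta\,\nu(T)\qquad\text{for }\ell\in T.\tag{4}$$

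Split the $b$ source positions into segments, giving segment $T$ a fraction $\nu(T)$ of them. The number of segments does not depend on $b$. Lengths below are stated up to $o(F)$.

On segment $T$, ordinary fixed-length source codes with vanishing error give two kinds of words:

- a word $\overline W_T$ of $\nu(T)HF$ bits, which determines all files on the segment;
- for each $\ell\notin T$, a word $\overline W_{\ell,T}$ of $\nu(T)h_\ell F$ bits, which is computed from the file of $\ell$ on the segment and determines it there.

Define
$$\Pi_T=\bigoplus_{\ell\in T}\overline W_{\ell,T\setminus\{\ell\}},\qquad Y^{(T)}=\big(\overline W_T,\Pi_T\big).$$
By (4), every term of $\Pi_T$ has $\beta\nu(T)F$ bits. We take $\Pi_\emptyset$ to be $\beta\nu(\emptyset)F$ zeros. Thus $Y^{(T)}$ has $S\nu(T)F$ bits.

The compressed library $Y$ is the concatenation of all descriptions $Y^{(T)}$, and has size $S$. Label $\ell$ reads the descriptions with $\ell\in T$, whose total size is $Sp_\ell$.

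To decode, label $\ell$ first uses the words $\overline W_T$ to recover the whole library on every segment $T$ containing $\ell$. Now take a segment $T$ with $\ell\notin T$. Every term of $\Pi_{T\cup\{\ell\}}$ other than $\overline W_{\ell,T}$ comes from a segment containing $\ell$. The decoder computes and cancels those terms, and so recovers its file on segment $T$.

**Example 1.** Let the files be the values $\mathsf V_1+f\mathsf V_2$ of a random line over a field with $m$ elements, so that $H=2$. They are pairwise independent, so encoding one file relative to another saves nothing. Separate compression gives $(S,A)=(m,1)$, and joint compression gives $(2,2)$. Time sharing between these needs $S=1+m/2$ to reach $A=3/2$. The construction above reaches $A=3/2$ with $S=3$, for every $m$.

### B. Cache Encoder

For a library in $\mathcal P(D)$, fix $\pi$ and $t$. Use the compressor with $H=D$, all $h_\ell=1$, and $S=S_\pi$. Then $p_\ell=\pi$ for every label.

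As in [2], split each description into $\binom nt$ equal packets indexed by the $t$-subsets of $\mathcal U$. Each packet is cached by the receivers in its index. This uses memory $S_\pi t/n$.

### C. Coded Multicast Encoder

Suppose first that the $n$ labels are distinct. Pick a bit of $Y$ uniformly at random. Up to $o(1)$, its requesting set $\mathcal R$ contains each receiver independently with probability $\pi$, and its caching set $\mathcal C$ is an independent uniform $t$-subset.

For each nonempty $\mathcal E\subseteq\mathcal U$, group together the bits with $\mathcal R\cup\mathcal C=\mathcal E$. By symmetry, all receivers in $\mathcal E$ lack the same number of bits of this group, up to $o(F)$. Let $L_{\mathcal E}$ be the largest of these numbers.

The sender transmits $L_{\mathcal E}+n$ linear combinations of the group. Random binary combinations fail to determine the missing bits of a given receiver with probability below $2^{-n}$. Hence some fixed choice works for all receivers in $\mathcal E$ and every $Y$. Each bit requested by receiver $u$ lies in a group with $u\in\mathcal E$, so all requests are met.

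To find the total length, count the missing bits of each group at its smallest receiver. A bit is counted exactly when the first member of $\mathcal R\cup\mathcal C$ is not in $\mathcal C$, which has probability $r(\pi,t)$. Therefore

$$J/F=r(\pi,t)\,S_\pi+o(1).\tag{5}$$

For libraries of symmetrically shared independent blocks, the same load was obtained in [9] by interference alignment. Grouping by receiver subsets is in the spirit of [14].

If two labels coincide, the sender transmits all of $Y$.

### D. Rate of the Scheme

**Theorem 2.**

*(a) Consider any memoryless library with joint entropy $H$ and file entropies $h_f>0$, and any $S\ge H$. There are compressors with $K=1$, size $S+o(1)$ and read set sizes $A_f+o(1)$, where*
$$\frac{h_f}{A_f}+\frac{H-h_f}{S}=1\qquad\text{for every }f.$$

*(b) For all $n\ge1$, $D>1$ and $M>0$, the worst-case rate of compress-then-cache schemes with uncoded placement is*
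$$R^{\rm u}(n,D,M)=\overline R(n,D,M).$$

*Proof.* Part (a) is Sec. IV-A, where $A_f=Sh_f/(h_f+S-H)$.

For (b), whatever the demands, two labels coincide with probability at most $\binom n2/K$. By (5), the rate is at most $S_\pi\big(r(\pi,t)+\binom n2/K\big)$. Convex combinations are obtained by using different pairs $(\pi,t)$ on disjoint sets of source positions. Letting $K\to\infty$ gives $R^{\rm u}\le\overline R$, and Theorem 1(b) gives equality. ∎

The scheme does not use $\mathbf q$, and its rate does not depend on the number of files. By Theorem 1(a), the relation in part (a) cannot be improved for all libraries at any ratio $H/h_f>1$.

## V. Numerical Results and Discussions

Let $M=\mu D$ with $0<\mu<1$. As a benchmark, consider the following joint design, which is the scheme of [3] applied to source positions.

Run the construction of Sec. IV-A with the actual receivers in place of the labels, and with $H=D$, $h_u=1$ and $p_u=\mu$. Receiver $u$ caches the words $\overline W_T$ with $u\in T$, which takes memory $\mu D$. Once the demands are known, the sender computes and broadcasts the words $\Pi_T$. For every $n$ and every library in $\mathcal P(D)$, the rate is at most

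$$\beta=\frac{1-\mu}{\mu}.\tag{6}$$

This design is not compress-then-cache, because its receivers decompress their caches in order to cancel interference.

**Corollary 1.** *For fixed $n$ and $0<\mu<1$, the limit $\rho_n(\mu)=\lim_{D\to\infty}R^{\rm u}(n,D,\mu D)$ exists.*

*(a) $\rho_n(\mu)=n(1-\mu)$ for $n\le8$, and $\rho_n(\mu)<n(1-\mu)$ for $n\ge9$.*

*(b) With $\gamma=(1+\sqrt5)/2$,*
$$\rho(\mu):=\lim_{n\to\infty}\rho_n(\mu)=\begin{cases}\dfrac{\big(1+\sqrt{1-\mu}\big)^2}{\mu},&\mu\le1/\gamma,\\[2mm]\gamma^5(1-\mu),&\mu\ge1/\gamma.\end{cases}$$

*Proof.* See Appendix B. ∎

The rate $n(1-\mu)$ is that of local caching with unicast delivery. So with at most eight receivers, coded multicast adds nothing to the worst-case guarantee in this limit.

For many receivers, the ratio of $\rho(\mu)$ to (6) increases from $4$ as $\mu\to0$ to $\gamma^5\approx11.09$ as $\mu\to1$.

| $\mu$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 |
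|---|---|---|---|---|---|
| Compress-then-cache, $\rho(\mu)$ | 37.97 | 13.93 | 5.83 | 2.77 | 1.11 |
| Joint design (6) | 9.00 | 3.00 | 1.00 | 0.33 | 0.11 |
| Ratio | 4.22 | 4.64 | 5.83 | 8.32 | 9.98 |

The factor 4 has a simple source. At small $\mu$ the rate is about $SA/M$. For large $D$, Theorems 1(a) and 2(a) give $1/A+D/S\approx1$. The product $SA$ is then smallest when both the library and each request are doubled.

Coded placement cannot remove the loss.

**Theorem 3.** *For each $0<\mu<1$ and all sufficiently large $n$, compress-then-cache schemes with arbitrary placement satisfy*
$$\liminf_{D\to\infty}R^{\rm c}(n,D,\mu D)\ \ge\ \frac{\rho(\mu)}2\ >\ 2\,\frac{1-\mu}{\mu}.$$

*Proof.* See Appendix C. ∎

In the example studied in [1], compressing first was most effective at large memory. Corollary 1 shows that this depends on the library. In the worst case, the loss relative to (6) is greatest at large memory.

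## VI. Conclusion

We have found the exact worst-case relation between the size of a compressed memoryless library and the amount read to rebuild one file. It leads to the exact worst-case rate of compress-then-cache schemes with uncoded placement. For large libraries and many receivers, these schemes fall short of a simple joint design by a constant factor, even with coded placement.

Two questions remain open. One is the exact value of $R^{\rm c}$. The other is how short the files can be, since our compressor uses $2^{mK}$ segments.

## Appendix A: Proof of Lemma 1

Delete the bits with $\pi_i=0$, which no decoder reads. Order the rest so that $\pi_1\ge\dots\ge\pi_N$. Entropies are taken over $\mathsf V$ with all matrices fixed, and expectations are over uniform matrices.

Fano's inequality gives $H(\mathsf W_G\mid Y_{P_{(G,c)}})=o(b)$, uniformly over the finitely many labels. The files together determine $\mathsf V$, so
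$$db-o(b)\le H(Y)\le db.$$
Put $a_j=\mathbb E_G\,H(\mathsf W_G\mid Y_{<j})$.

**1) A random file carries its share of the remaining entropy.** This is a form of Han's inequality [15]. Let $v_1,\dots,v_d$ be independent uniform rows in $\mathbb F_2^d$, and let
$$\eta(s)=\mathbb E\,H(v_1\mathsf V,\dots,v_s\mathsf V\mid Y_{<j}).$$
The rows are exchangeable and conditioning reduces entropy, so $\eta$ is concave. Since $\eta(0)=0$, we get $a_j=\eta(w)\ge\eta(d)/D$.

The kernel of the matrix with rows $v_1,\dots,v_d$ has expected size $1+(2^d-1)2^{-d}<2$. Its expected dimension is therefore below one, and $\eta(d)\ge H(\mathsf V\mid Y_{<j})-b$. Thus

$$H(\mathsf V\mid Y_{<j})\le Da_j+b.\tag{7}$$

**2) Low-rank perturbations sample the popularities.** This step uses the Fourier analysis of low-rank noise familiar from the shortcode graph [16].

Let $k=\lceil4\log_2d\rceil$. Let $B\in\mathbb F_2^{k\times d}$ and $C\in\mathbb F_2^{w\times k}$ be uniform, independent of each other and of $G$. Let $\phi_i(G)$ be the fraction of the labels of $G$ that read bit $i$, and put
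$$\phi_i(G,B)=\mathbb E_C\,\phi_i(G+CB).$$
Both functions have mean $\pi_i$.

Expand $\phi_i$ in the characters $G\mapsto(-1)^{\operatorname{tr}(\Xi^{\mathsf T}G)}$, with $\Xi\in\mathbb F_2^{w\times d}$. Averaging over $C$ keeps the coefficient of $\Xi$ if $\Xi B^{\mathsf T}=0$ and removes it otherwise. For $\Xi\ne0$, it is kept with probability at most $2^{-k}$. By Parseval's identity, $\mathbb E\,(\phi_i(G,B)-\pi_i)^2\le2^{-k}$, and so

$$\mathbb E\,|\phi_i(G,B)-\pi_i|\le d^{-2}.\tag{8}$$

**3) An inequality for every suffix of $Y$.** Define
$$g_i(G,B)=H(Y_i\mid Y_{<i},G\mathsf V,B\mathsf V),\qquad g_i=\mathbb E\,g_i(G,B).$$
Fix $j$, $G$, $B$, $C$ and a label $\ell$ of $G'=G+CB$. Let $P=\{i\in P_\ell:i\ge j\}$. The file $\mathsf W_{G'}$ is a function of $(G\mathsf V,B\mathsf V)$, and it can be decoded from $(Y_{<j},Y_P)$. Hence

$$\begin{aligned}H(\mathsf W_{G'}\mid Y_{<j})-o(b)&\le I(G\mathsf V,B\mathsf V;Y_P\mid Y_{<j})\\&\le|P|-H(Y_P\mid Y_{<j},G\mathsf V,B\mathsf V)\\&\le\sum_{i\in P}\big(1-g_i(G,B)\big).\end{aligned}$$

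The last line is the ordered chain rule bound used for Shearer-type inequalities [17]. Since $G'$ is uniform, averaging gives
$$a_j-o(b)\le\sum_{i\ge j}\mathbb E\big[\phi_i(G,B)\,(1-g_i(G,B))\big].$$

We have $0\le g_i(G,B)\le H(Y_i\mid Y_{<i})$, and these upper bounds sum to at most $db$. By (8), replacing $\phi_i(G,B)$ with $\pi_i$ changes the right side by at most $b/d$. Therefore

$$a_j\le\sum_{i\ge j}\pi_i(1-g_i)+\frac bd+o(b).\tag{9}$$

On the other hand, $Y$ is a function of $\mathsf V$. The chain rule and (7) give

$$\sum_{i\ge j}g_i\le\mathbb E\,H(\mathsf V\mid Y_{<j},G\mathsf V)=H(\mathsf V\mid Y_{<j})-a_j\le(D-1)a_j+b.$$

Substitute (9) and use $D-1\le d$. Uniformly in $j$,

$$\sum_{i\ge j}\Big[(D-1)\pi_i-\big(1+(D-1)\pi_i\big)g_i\Big]\ge-2b-o(b).\tag{10}$$

**4) Summing over suffixes.** Let $\theta_i=\theta(\pi_i)$ and $\theta_0=0$. This sequence is nondecreasing and bounded by $\Theta$. Let
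$$\kappa=\inf_\pi\big(1+(D-1)\pi\big)\theta(\pi).$$
This is the infimum in (3), and letting $\pi\to0$ shows that $\kappa\le\Theta$.

Multiply (10) by $\theta_j-\theta_{j-1}$ and sum over $j$:
$$(D-1)\sum_i\pi_i\theta_i\ge\kappa\sum_ig_i-2\Theta b-o(b).$$
Finally,
$$\sum_ig_i=\mathbb E\,H(Y\mid G\mathsf V,B\mathsf V)\ge(d-w-k)b-o(b).$$
Divide by $(D-1)F=(d-w)b$. The resulting lower bound is at least $\kappa-\Theta(k+2)/(d-w)-o(1)$, which proves (3). ∎

## Appendix B: Proof of Corollary 1

By Theorem 2 and (2),
$$R^{\rm u}(n,D,\mu D)=\max_{\lambda\ge0}\{\Lambda_{n,D}(\lambda)-\lambda\mu\},$$
where, after the substitution $x=(D-1)\pi$,
$$\Lambda_{n,D}(\lambda)=\inf_{\pi,t}\Big\{(1+x)\frac{r(\pi,t)}\pi+\lambda\Big(1-\frac1D\Big)\Big(1+\frac1x\Big)\frac tn\Big\}.$$

The choice $t=0$, $\pi\to0$ gives $\Lambda_{n,D}\le n$. For $t=n$ the infimum is $\lambda$. For $t<n$ the first term is at least $(1+x)/n$, so only $x\le n^2$ matters. On that range, $r(\pi,t)/\pi\to(n-t)/(t+1)$ uniformly as $D\to\infty$.

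For $u,v\ge0$ we have $\inf_{x>0}\{(1+x)u+(1+1/x)v\}=(\sqrt u+\sqrt v)^2$. Hence
$$\Lambda_{n,D}(\lambda)\to\Lambda_n(\lambda)=\min_t\Big(\sqrt{\tfrac{n-t}{t+1}}+\sqrt{\tfrac{\lambda t}n}\Big)^2.$$
These functions are monotone and the limit is continuous, so convergence is uniform on compact sets. Only $\lambda\le n/\mu$ matters in the maximum. Thus $\rho_n(\mu)=\max_\lambda\{\Lambda_n(\lambda)-\lambda\mu\}$.

(a) Since $\Lambda_n(\lambda)\le\min\{n,\lambda\}$, we have $\rho_n(\mu)\le n(1-\mu)$, with equality exactly when $\Lambda_n(n)=n$. For $0<t<n$,
$$\sqrt{\tfrac{n-t}{t+1}}+\sqrt t\ge\sqrt n\iff n\le\frac{(t+2)^2}{t}.$$
The last expression has minimum $8$, attained at $t=2$.

(b) As $n\to\infty$, $\Lambda_n(\lambda)$ tends to $\Lambda(\lambda)=\inf\{R'+\lambda\mu'\}$, where the infimum is over the points

$$(\mu',R')=\Big(y\Big(1+\frac1x\Big),\ (1+x)\frac{1-y}y\Big),\qquad x>0,\ \ 0<y\le1.\tag{11}$$

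Taking $t=\lfloor n\mu/2\rfloor$ gives $\Lambda_n(\lambda)\le(\sqrt{2/\mu}+\sqrt{\lambda\mu/2})^2$, so the maximizing $\lambda$ stays bounded. Hence

$$\rho(\mu)=\max_{\lambda\ge0}\{\Lambda(\lambda)-\lambda\mu\},\tag{12}$$

which is the lower convex envelope of (11).

Fix $\mu'<1$ and put $z=\sqrt{1-\mu'}$. Eliminating $y$ gives $R'=(1+x)(1+z^2x)/(\mu'x)$, whose minimum over $x$ is $(1+z)^2/\mu'$. The point $(1,0)$ is also in the closure of (11).

The curve $(1+z)^2/\mu'$ has slope $-1/(z(1-z)^2)$, so it is convex for $z>1/3$. Its ratio to $1-\mu'$ is $(1+z)/(z^2(1-z))$. This ratio has minimum $\gamma^5$ at $z=1/\gamma$, that is, at $\mu'=1/\gamma$. The envelope therefore follows the curve up to $1/\gamma$, and then its tangent through $(1,0)$. ∎

## Appendix C: Proof of Theorem 3

We combine Lemma 1 with the sequential decoding bound of [18] and a telescoping argument from multilevel diversity coding [19].

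Choose $\lambda>0$ so that $2\lambda$ attains the maximum in (12). Put $\Delta=\rho(\mu)/2+\lambda\mu$, and let $n\ge\Delta$. Every point in (11) then satisfies $R'/2+\lambda\mu'\ge\Delta$.

Consider schemes of rate $R$ for $\mathcal L(1,d)$, where $d=\lfloor D\rfloor>n\lambda$. Order the bits by decreasing popularity and put $x_i=d\pi_i$. Call bit $i$ *popular* if $x_i\ge\lambda$. The caching stage works for every $Y$, so we may compute the entropies below with $Y$ uniform.

Let $Q$ be the union of the read sets of $n$ independent uniform labels. Put $\Omega_i=Y_{<i}$ for popular $i$, and $\Omega_i=(Y_{<i},Y_Q)$ otherwise. With $\mathcal S$ a uniform $s$-subset of the receivers, define
$$\alpha_{i,s}=\mathbb E_{Q,\mathcal S}\,H(Y_i\mid\Omega_i,Z_{\mathcal S}),\qquad0\le s\le n.$$
Then $\alpha_{i,0}\ge1-n\lambda/d$ for every $i$.

**1) Rate.** Order the receivers as $u_1,\dots,u_n$, with read sets $P_1,\dots,P_n$. Decoding them in turn gives
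$$J\ge H(X)\ge\sum_{s=1}^nH\big(Y_{P_s}\mid Z_{u_1},\dots,Z_{u_s},Y_{P_1},\dots,Y_{P_{s-1}}\big).$$
In term $s$, enlarge $P_1\cup\dots\cup P_{s-1}$ to a copy of $Q$ that is independent of $P_s$. Expand the term by the chain rule and condition bit $i$ on $\Omega_i$, dropping the popular bits when $s\ge2$. Averaging over labels and orders gives

$$\mathbb E[J]\ge\sum_i\pi_i\alpha_{i,1}+\sum_{s=2}^n\ \sum_{i\text{ not popular}}\pi_i\alpha_{i,s}.\tag{13}$$

**2) Memory.** Let $\Gamma_i(s)=\frac1s\,\mathbb E\,H(Z_{\mathcal S}\mid\Omega_i)$, with $\Gamma_{N+1}=0$. By Han's inequality, $\Gamma_i(s)$ is nonincreasing in $s$. Since $\Omega_{i+1}$ contains $(\Omega_i,Y_i)$,
$$\Gamma_i(s)\ge\frac{\alpha_{i,0}-\alpha_{i,s}}s+\Gamma_{i+1}(s).$$
For any nondecreasing sequence $s_i\in\{1,\dots,n,\infty\}$, telescoping therefore gives
$$(M+o(1))F\ge\sum_{i:s_i\le n}\frac{\alpha_{i,0}-\alpha_{i,s_i}}{s_i}.$$

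Using one common uniform variable, choose the $s_i$ so that
$$\Pr(s_i\le s)=\min\Big\{1,\ \frac{x_i}\lambda\binom{s+1}2\Big\},\qquad s\le n.$$
They are nondecreasing because the $x_i$ are nonincreasing. We have $\lambda\Pr(s_i=s)/s=y_s(x_i)$, where
$$y_s(x)=\min\Big\{x,\ \frac1s\Big[\lambda-\binom s2x\Big]^+\Big\}.$$
Taking expectations,

$$\lambda(M+o(1))F\ge\sum_i\sum_{s=1}^ny_s(x_i)\,(\alpha_{i,0}-\alpha_{i,s}).\tag{14}$$

**3) Combination.** Let $\psi(x)=\sum_{s=1}^ny_s(x)$. We have $y_s(x_i)\le d\pi_i$, and $y_s(x_i)=0$ for popular $i$ and $s\ge2$. Adding (13) to $1/d$ times (14) gives

$$R+\frac{\lambda M}d\ge\Big(1-\frac{n\lambda}d\Big)\liminf_{b\to\infty}\frac1F\sum_{i:\pi_i>0}\pi_i\frac{\psi(x_i)}{x_i}.$$

The function $\psi(x)/x$ is nonincreasing and at most $n$, so Lemma 1 applies. With $x=d\pi$ we have $1+(d-1)\pi\ge(1-1/d)(1+x)$. Letting $D\to\infty$ gives

$$\liminf_{D\to\infty}R^{\rm c}(n,D,\mu D)+\lambda\mu\ \ge\ \inf_{x>0}\Big(1+\frac1x\Big)\psi(x).$$

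It remains to bound this infimum. If $\binom{n+1}2x<\lambda$, then $\psi(x)=nx$, and the expression is at least $n\ge\Delta$.

Otherwise, choose $s\le n$ with $\binom s2x<\lambda\le\binom{s+1}2x$. Then $\psi(x)=(s-1)x/2+\lambda/s$. The expression equals $R'/2+\lambda\mu'$ at the point (11) with $y=1/s$, so it is again at least $\Delta$.

This proves the first inequality of the theorem. The second follows from the formula in Corollary 1(b). ∎
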